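\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\ninf}[1]{\lVert #1\rVert_{L_\infty}}
\newcommand{\ntwo}[1]{\lVert #1\rVert_{L_2}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Tight $L_\infty$ Sample Complexity\\
of Low-Degree and Sparse Boolean Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

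\begin{document}
\maketitle

\begin{abstract}
\noindent
A surrogate that is accurate at every point of the Boolean cube can safely be
optimized in place of the true objective. Van Doornmalen, Molina, Verdugo and
Verschae determined how many adaptive noisy queries this accuracy requires for
bounded polynomials of fixed degree and for bounded sparse polynomials. We give
short proofs of both theorems. The main step, the low-degree lower bound,
becomes a single change of measure in which a Gaussian prior is shifted by a
randomly located peak. It needs no posterior computation, no Bohnenblust--Hille
inequality and no distinction between confidence regimes. It also loses nothing
in the degree: for noise level $\sigma\ge\eps$, the sample complexity is
$\Theta(\sigma^2\eps^{-2}D(n+\log(1/\delta)))$ with universal constants, where
$D$ is the number of monomials of degree at most $d$ in $n$ variables.
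\end{abstract}

\section{Introduction}

Suppose that an objective $f\colon\cube^n\to[-1,1]$ is available only through
costly evaluations with $\sigma$-subgaussian noise. One can fit a polynomial
$\widehat f$ to these evaluations and optimize it instead. A small $L_2$ error,
which for bounded degree takes very few samples~\cite{EI}, does not justify
this, since the optimizer may select a point where the fit is poor. The
guarantee one wants is $\ninf{\widehat f-f}\le\eps$ with probability at least
$1-\delta$. Let $m^*$ be the number of adaptive queries needed for it. We write
$\lambda=\log(1/\delta)$ throughout.

Van Doornmalen, Molina, Verdugo and Verschae~\cite{DMVV} proved two theorems
about $m^*$, for $\delta\le1/4$ and with universal constants $c,C,\eps_0>0$. Let
$D=\sum_{k\le d}\binom nk$, and let $B_d\ge1$ be the Boolean Bohnenblust--Hille
constant. Their Theorem~3.1 concerns the class $\cP_{n,d}$ of bounded
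polynomials of degree at most $d$. For $1\le d\le n$ and
$\eps\le c/(B_d\sqrt d)$, it states that
\begin{equation}\label{eq:old-degree}
\frac{c}{d(2e)^dB_d^2}\cdot\frac{\sigma^2}{\eps^2}D(n+\lambda)
\le m^*(\cP_{n,d},\eps,\delta)\le
C\Big[D\log(2D)+\frac{\sigma^2}{\eps^2}D(n+\lambda)\Big].
\end{equation}
Their Theorem~4.1 concerns the class $\cS_{n,s}$ of bounded polynomials with at
most $s$ terms. For $1\le s\le n$ and $\eps\le\eps_0$, it states that
\begin{equation}\label{eq:old-sparse}
c\,\frac{\sigma^2}{\eps^2}(ns^2+s\lambda)
\le m^*(\cS_{n,s},\eps,\delta)\le
C\,\frac{\sigma^2+1}{\eps^2}(ns^2+s\lambda).
\end{equation}

\paragraph{Our contributions.}
We prove all four inequalities from the three textbook facts in
Appendix~\ref{app:tools}. No result of~\cite{DMVV} is assumed.

The main simplification is in the lower bound of~\eqref{eq:old-degree}. The
proof in~\cite{DMVV}, the only earlier one we know, computes the posterior of a
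Gaussian tensor, bounds the trace of its covariance, and then splits into two
cases. At moderate confidence it compares two posterior draws, using Gaussian
concentration for Lipschitz functions and the Bohnenblust--Hille inequality. At
high confidence it finds a point of large posterior variance and bounds a
Gaussian tail from below. We replace all of these steps by one
Kullback--Leibler identity (Lemma~\ref{lem:shift}), applied to one explicit
polynomial (Lemma~\ref{lem:peak}). This also removes the factor $d(2e)^dB_d^2$
and the degree-dependent restriction on $\eps$, which answers the question on
the optimal dependence on $d$ in~\cite[Section~5]{DMVV}.

Both upper bounds follow from the same least-squares estimate, without matrix
concentration, thresholding or Bernstein's inequality. The terms that do not
involve $\sigma$ improve to $D$ and $O(ns^2)$, respectively. In the sparse lower
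bound, the $s\lambda$ term reduces to a test against the zero function. For the
$ns^2$ term we keep the construction and strategy of~\cite{DMVV} and only
shorten the calculation.

\paragraph{Related work.}
The constants $B_d$ are now known to grow at most polynomially~\cite{Iva,STV}.
This improves~\eqref{eq:old-degree}, but leaves its proof and the factor
$(2e)^d$ unchanged. From~\cite{DMVV} we retain least squares on a fixed design,
and the use of a Gaussian prior that is bounded with high probability.
Shifting a prior is the idea behind the van Trees inequality~\cite{GL} and its
finite-difference version~\cite{BZ}. Averaging divergences from one reference
law over many alternatives is standard for bandits~\cite{ACFS}. Our testing step
is a form of Fano's method, close to Birg\'e's lemma~\cite{Bir} and to the
interactive version in~\cite{CFH}. What we add is the combination of these ideas
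with the translates of a suitable peak.

Limits on adaptivity are known in neighboring problems, including Sobolev
regression in $L_2$~\cite{Gol}, sparse sensing~\cite{ACD}, where coordinates are
also tested one at a time, and best-arm identification in linear
bandits~\cite{MXJ}. On the algorithmic side, determinant-maximizing designs go
back to Kiefer and Wolfowitz~\cite{KW}, and the finite version in
Lemma~\ref{lem:design} is known~\cite[Theorem~4.2]{MO}. Our sparse learner
queries a small-bias set~\cite{NN} and compares estimators across models, in the
spirit of Lepski's method~\cite{Lep}.

\section{Model}

We work in the model of~\cite{DMVV}. Logarithms are natural, and $c,c_0,C$
denote positive universal constants.

\paragraph{Fourier--Walsh representation.}
The functions $\chi_S(x)=\prod_{i\in S}x_i$, $S\subseteq[n]$, form an
orthonormal basis for the uniform probability measure on $\cube^n$, and
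$\chi_S\chi_T=\chi_{S\triangle T}$. For $f=\sum_S\theta_S\chi_S$ we have
$\ntwo f^2=\sum_S\theta_S^2$, and we put $\supp f=\{S:\theta_S\ne0\}$. The two
classes are
\begin{align*}
\cP_{n,d}&=\{f:\ninf f\le1,\ |S|\le d\text{ for all }S\in\supp f\},\\
\cS_{n,s}&=\{f:\ninf f\le1,\ |\supp f|\le s\}.
\end{align*}
The \emph{translate} of $h$ by $z\in\cube^n$ is
$h_z(x)=h(z_1x_1,\dots,z_nx_n)$. It has the same support and norms as $h$. If
$Z$ is uniform on the cube, then
\begin{equation}\label{eq:translate}
\E\,h_Z(x)^2=\ntwo h^2\qquad\text{for every }x\in\cube^n.
\end{equation}

\paragraph{Adaptive noisy query model.}
For $t=1,\dots,m$, a possibly randomized learner selects $X_t\in\cube^n$ based
on the past and receives $Y_t=f(X_t)+\xi_t$. The noise variables are
independent and centered, with
$\prob(|\xi_t|\ge r)\le2e^{-r^2/(2\sigma^2)}$ for all $r>0$. The learner then
outputs $\widehat f$. We write $\cH=(X_1,Y_1,\dots,X_m,Y_m,\widehat f\,)$ for
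the transcript and $\prob_f$ for its law, which is defined for every real-valued
$f$. The learner \emph{succeeds} on a class $\mathcal F$ if
$\prob_f(\ninf{\widehat f-f}>\eps)\le\delta$ for all $f\in\mathcal F$ and all
such noise. The least $m$ for which some learner succeeds is
$m^*(\mathcal F,\eps,\delta)$.

We take $\sigma>0$; for $\sigma=0$ the lower bounds are trivial and our
estimators are exact. In all lower bounds the noise is $\mathcal N(0,\sigma^2)$.

\paragraph{Least squares.}
Fix points $x_1,\dots,x_m$ and a nonempty family $\cA$ of subsets of $[n]$. Let
$\phi(x)=(\chi_S(x))_{S\in\cA}$ and
$\Gamma_\cA=\sum_t\phi(x_t)\phi(x_t)^\top$. Suppose that $\Gamma_\cA$ is
invertible and that $\phi(x)^\top\Gamma_\cA^{-1}\phi(x)\le\kappa$ for all $x$.
The least-squares fit is
\[
\widehat f_\cA(x)=\sum\nolimits_t a_t(x)Y_t,\qquad
a_t(x)=\phi(x)^\top\Gamma_\cA^{-1}\phi(x_t).
\]
If $\supp f\subseteq\cA$, its error at $x$ equals $\sum_ta_t(x)\xi_t$, and
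$\sum_ta_t(x)^2=\phi(x)^\top\Gamma_\cA^{-1}\phi(x)\le\kappa$.
Lemma~\ref{lem:tails} and a union bound over $x$ then give
\begin{equation}\label{eq:ls}
\prob_f\big(\ninf{\widehat f_\cA-f}>r\big)
\le2^{n+1}\exp\Big(-\frac{c_0r^2}{\sigma^2\kappa}\Big).
\end{equation}

\section{Low-degree Walsh polynomials}

\begin{theorem}[Low-degree sample complexity]\label{thm:degree}
For all $1\le d\le n$, $0<\delta\le1/4$ and $0<\eps\le2^{-8}$,
\[
2^{-14}\,\frac{\sigma^2}{\eps^2}D(n+\lambda)
\le m^*(\cP_{n,d},\eps,\delta)\le
D+C\,\frac{\sigma^2}{\eps^2}D(n+\lambda).
\]
\end{theorem}

Since $B_d\ge1$ and $\log(2D)\ge1$, this implies~\eqref{eq:old-degree} with
$c=2^{-14}$.

\subsection{Low-degree upper bound}

Take $\cA=\{S:|S|\le d\}$ and write $\Gamma=\Gamma_\cA$. In view
of~\eqref{eq:ls}, we only need a design for which $\kappa$ is small.

\begin{lemma}[Maximal determinant design]\label{lem:design}
For every $m\ge D$ there are points $x_1,\dots,x_m$, not necessarily distinct,
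such that $\Gamma$ is invertible and
$\phi(x)^\top\Gamma^{-1}\phi(x)\le D/(m+1-D)$ for all $x$.
\end{lemma}

\begin{proof}
Choose the points to maximize $\det\Gamma$. The maximum is positive because the
vectors $\phi(x)$ span $\R^D$. Given any point $x_0$, put
\[
\Gamma_+=\Gamma+\phi(x_0)\phi(x_0)^\top,\qquad
w_t=\phi(x_t)^\top\Gamma_+^{-1}\phi(x_t)\quad(0\le t\le m).
\]
Deleting $x_t$ from the $m+1$ points leaves a design with determinant
$(1-w_t)\det\Gamma_+$, so $w_0=\min_tw_t$ by maximality. Since
$\sum_{t=0}^mw_t=\tr(\Gamma_+^{-1}\Gamma_+)=D$, we get $w_0\le D/(m+1)$. Hence
\[
1+\phi(x_0)^\top\Gamma^{-1}\phi(x_0)=\frac{\det\Gamma_+}{\det\Gamma}
=\frac1{1-w_0}\le1+\frac{D}{m+1-D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:degree}]
Use this design with $m=D+\lfloor C\sigma^2D(n+\lambda)/\eps^2\rfloor$ and
output $\widehat f_\cA$. By~\eqref{eq:ls}, the failure probability is at most
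$2^{n+1}e^{-c_0C(n+\lambda)}$, which is at most $\delta$ for $C=2/c_0$.
\end{proof}

\subsection{Low-degree lower bound}

We run the learner on a Gaussian polynomial $G$ and, after it has finished, add
to $G$ a peak of height $4\eps$ at a random location. The output is very likely
to be close to $G$ and very unlikely to be close to the shifted polynomial. Yet
with few queries, the transcript is almost as compatible with one as with the
other. We first construct the peak.

\begin{lemma}[A low-degree peak]\label{lem:peak}
There is a polynomial $p$ of degree at most $d$ such that
\[
p(1,\dots,1)=1,\qquad
|p(x)|\le\Big|\frac1n\sum_{i=1}^nx_i\Big|\ \text{ for all }x,\qquad
\ntwo p^2\le\frac4D.
\]
\end{lemma}

\begin{proof}
Let $N$ be the number of sets $T\subseteq[n]$ with $|T|<d$, and define
\[
p(x)=\Big(\frac1n\sum_{i=1}^nx_i\Big)\Big(\frac1N\sum_{|T|<d}\chi_T(x)\Big).
\]
Only the $L_2$ bound needs proof. By orthonormality, $(nN)^2\ntwo p^2$ counts
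the quadruples $(i,j,T,T')$ with $|T|,|T'|<d$ and
$T\triangle T'=\{i\}\triangle\{j\}$. There are $nN$ with $i=j$. In all others,
$i\in T$ or $i\in T'$. At most $N(d-1)n$ have $i\in T$, since $T,i,j$ determine
$T'$, and the same holds for $i\in T'$. Thus $\ntwo p^2\le2d/(nN)$. Finally,
$dD=dN+d\binom nd\le nN+n\binom n{d-1}\le2nN$.
\end{proof}

Fix an $m$-query learner and $\tau>0$. Let $G=\sum_{|S|\le d}\theta_S\chi_S$
have independent $\mathcal N(0,\tau^2)$ coefficients, let $\cH$ be the
transcript of the learner on the target $G$, and let $Z$ be uniform on the cube
and independent of $(G,\cH)$.

\begin{lemma}[Cost of a random shift]\label{lem:shift}
Let $h$ have degree at most $d$. Let $P$ be the law of $(Z,G,\cH)$, and let $Q$
be the law of $(Z,G+h_Z,\cH)$. Then
\[
\KL(P\|Q)=\frac12\Big(\frac1{\tau^2}+\frac m{\sigma^2}\Big)\ntwo h^2.
\]
\end{lemma}

\begin{proof}
Apply the chain rule to the three coordinates. The first has the same law under
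$P$ and $Q$. Given that it equals $z$, the second is Gaussian with coefficient
covariance $\tau^2I_D$, and its mean is $0$ under $P$ and $h_z$ under $Q$. This
contributes $\ntwo h^2/(2\tau^2)$. Given that the first two equal $(z,g)$, the
third has law $\prob_g$ under $P$ and $\prob_{g-h_z}$ under $Q$. By
Lemma~\ref{lem:kl}, this contributes
$\frac1{2\sigma^2}\sum_t\E_P\,h_Z(X_t)^2$. Under $P$ the queries are independent
of $Z$, however adaptively they were chosen. So each of the $m$ expectations
equals $\ntwo h^2$ by~\eqref{eq:translate}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:degree}]
Suppose that the learner succeeds on $\cP_{n,d}$. Take
\[
h=4\eps p,\qquad \tau^{-2}=4D(n+\lambda),
\]
and let $R=\widehat f-G$ be the error. Each $G(x)$ is a centered Gaussian of
variance $\tau^2D$, so
$\prob(G\notin\cP_{n,d})\le2^{n+1}e^{-2(n+\lambda)}\le\delta^2$. Therefore
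\begin{equation}\label{eq:fail}
\prob(\ninf R>\eps)\le\delta+\delta^2\le\tfrac54\delta<\tfrac13.
\end{equation}
Let $E$ be the set of triples $(z,g,\cH)$ with $\ninf{\widehat f-g}\le\eps$.
Then $P(E)\ge2/3$, while
\[
Q(E)=\prob(Z\in W),\qquad\text{where } W=\{z:\ninf{R-h_z}\le\eps\}.
\]

Fix $R$, and suppose that $W$ contains a point $w$. Then
$R(w)\ge h_w(w)-\eps=3\eps$, so the event in~\eqref{eq:fail} has occurred.
Moreover, every $z\in W$ satisfies $h_z(w)\ge R(w)-\eps\ge2\eps$, which by
Lemma~\ref{lem:peak} forces $|\frac1n\sum_iz_iw_i|\ge\frac12$. By Hoeffding's
inequality, $W$ covers at most a fraction $2e^{-n/8}$ of the cube. Since $Z$ is
independent of $R$, we conclude that $Q(E)\le1/3$ and
\[
Q(E)\le\tfrac54\delta\cdot2e^{-n/8}\le e^{-(n+\lambda)/8},
\]
where the last step uses $\delta^{-7/8}\ge4^{7/8}>5/2$.

Lemmas~\ref{lem:test}, \ref{lem:shift} and~\ref{lem:peak} now give
\[
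\frac{n+\lambda}{240}\le\KL(P\|Q)
\le\frac{32\eps^2}{D}\Big(\frac1{\tau^2}+\frac m{\sigma^2}\Big)
=128\eps^2(n+\lambda)+\frac{32\eps^2m}{\sigma^2D}.
\]
As $128\eps^2\le2^{-9}$, the last term is at least $2^{-9}(n+\lambda)$. That is,
$m\ge2^{-14}\sigma^2D(n+\lambda)/\eps^2$.
\end{proof}

\section{Sparse Walsh polynomials}

\begin{theorem}[Sparse sample complexity]\label{thm:sparse}
For all $1\le s\le n$, $0<\delta\le1/4$ and $0<\eps\le1/18$,
\[
c\,\frac{\sigma^2}{\eps^2}(ns^2+s\lambda)
\le m^*(\cS_{n,s},\eps,\delta)\le
C\Big[ns^2+\frac{\sigma^2}{\eps^2}(ns^2+s\lambda)\Big].
\]
\end{theorem}

Since $\eps\le1$, this implies~\eqref{eq:old-sparse}.

\subsection{Sparse upper bound}

We run least squares on every support of size at most $2s$ and return a sparse
polynomial that agrees with all the fits whose supports contain its own.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sparse}]
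Let $m\ge32s^2(n+1)$. There are points $x_1,\dots,x_m$ with
$|\frac1m\sum_t\chi_S(x_t)|\le\frac1{4s}$ for all $S\ne\emptyset$, because
independent uniform points violate this with probability at most
$2^{n+1}e^{-m/(32s^2)}<1$. Query these points. For $1\le|\cA|\le2s$, the matrix
$\Gamma_\cA/m$ has unit diagonal, and the absolute values of the other entries
in any row sum to at most $1/2$. Hence
\begin{equation}\label{eq:rip}
\Gamma_\cA\succeq\frac m2I\qquad\text{whenever }1\le|\cA|\le2s,
\end{equation}
and~\eqref{eq:ls} applies with $\kappa=4s/m$. Put $\widehat f_\emptyset=0$.

Call $g\in\cS_{n,s}$ \emph{consistent} if $\ninf{g-\widehat f_\cA}\le\eps/2$
for every $\cA\supseteq\supp g$ with $|\cA|\le2s$. Output a consistent
polynomial if one exists, and zero otherwise. Any two consistent polynomials are
within $\eps$ of each other, as one sees by taking for $\cA$ the union of their
supports. So the learner can fail only if the target is not consistent. There
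are at most $2^{2sn}$ nonempty families $\cA$ of size at most $2s$, so
by~\eqref{eq:ls} this has probability at most
\[
2^{2sn+n+1}\exp\Big(-\frac{c_0\eps^2m}{16\sigma^2s}\Big).
\]
This is at most $\delta$ once $m\ge C\sigma^2s(sn+\lambda)/\eps^2$.
\end{proof}

\subsection{Sparse lower bound}

It suffices to bound $m$ below by each of the two terms separately. The family
used for the $ns^2$ term, its separation property and the reduction to one
coordinate are due to~\cite[Section~4.2]{DMVV}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sparse}]
Fix an $m$-query learner that succeeds on $\cS_{n,s}$.

\emph{The term $s\lambda$.}
Let $h(x)=\frac{3\eps}s\sum_{j\le s}x_j$. Every translate $h_z$ lies in
$\cS_{n,s}$ and has $\ninf{h_z}=3\eps$. So the event $\ninf{\widehat f}\le\eps$
has probability at least $3/4$ under $\prob_0$ and at most $\delta$ under
$\prob_{h_z}$. Apply Lemmas~\ref{lem:test} and~\ref{lem:kl}, and average over
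$z$ using~\eqref{eq:translate}:
\[
\frac\lambda{30}\le\E_Z\KL(\prob_0\|\prob_{h_Z})
=\frac{m\ntwo h^2}{2\sigma^2}=\frac{9\eps^2m}{2\sigma^2s}.
\]
Thus $m\ge\sigma^2s\lambda/(135\eps^2)$. If $n\le3$, then $ns^2\le9s\lambda$ and
we are done.

\emph{The term $ns^2$.}
Let $n\ge4$ and $k=\lceil s/2\rceil$, so that $n-k\ge\max\{2,n/3\}$. Write
$x=(u,v)\in\cube^k\times\cube^{n-k}$ and put $a=18\eps/k$. For a tuple
$M=(S_1,\dots,S_k)$ of subsets of $[n-k]$, the polynomial
$f_M(u,v)=a\sum_ju_j\chi_{S_j}(v)$ lies in $\cS_{n,s}$. Maximizing over $u$ and
averaging over $v$ gives
\[
\ninf{f_M-f_{M'}}\ge a\sum\nolimits_j\E_v|\chi_{S_j}(v)-\chi_{S'_j}(v)|
=a\,|\{j:S_j\ne S'_j\}|.
\]
Let $M$ be uniform, and let $P$ be the law of $(M,\cH)$ when the target is
$f_M$. Let $\widehat M=(\widehat S_1,\dots,\widehat S_k)$ minimize
$\ninf{\widehat f-f_{\widehat M}}$, with ties broken in a fixed order. With
probability at least $3/4$ we have $\ninf{f_M-f_{\widehat M}}\le2\eps$, and then
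$\widehat M$ has at most $2\eps/a=k/9$ wrong entries. So some index $j$
satisfies $P(\widehat S_j=S_j)\ge\frac34\cdot\frac89=\frac23$.

Let $Q$ be the law of $(M,\cH)$ when the $j$th term of the target is deleted.
Under $Q$ the transcript is independent of $S_j$, so
$Q(\widehat S_j=S_j)=2^{-(n-k)}\le1/4$. The deleted term has absolute value $a$
everywhere. Conditioning on $M$, Lemmas~\ref{lem:test} and~\ref{lem:kl} give
\[
\frac{(n-k)\log2}{30}\le\KL(P\|Q)=\frac{ma^2}{2\sigma^2}.
\]
Since $a\le36\eps/s$ and $n-k\ge n/3$, we obtain $m\ge c\sigma^2ns^2/\eps^2$.
\end{proof}

\section{Open directions}

The sparse learner uses its design only through~\eqref{eq:rip}, which is
preserved when the whole design is repeated. By the restricted isometry theorem
of Haviv and Regev~\cite[Theorem~1.1]{HR}, some $O(sn\log^2(2s))$ points
satisfy~\eqref{eq:rip}. If one invokes that deeper result, the noise-free term
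$ns^2$ in Theorem~\ref{thm:sparse} improves to $sn\log^2(2s)$. We do not know
the correct logarithmic factor in this term. The range $s\gg n$, raised
in~\cite{DMVV}, is not addressed here. Finally, our arguments count queries
only, and it is natural to ask for a sparse learner that attains the same bounds
in polynomial time.

\appendix

\section{Tools for the upper and lower bounds}\label{app:tools}

\begin{lemma}[{Hoeffding's inequalities \cite[Sections 2.2, 2.5 and 2.6]{Ver}}]
\label{lem:tails}
Let $r>0$. The average of $k$ independent uniform signs has absolute value at
least $r$ with probability at most $2e^{-kr^2/2}$. For independent centered
$\sigma$-subgaussian variables $\xi_t$ and real numbers $a_t$ with
$\sum_ta_t^2\le\kappa$,
\[
\prob\Big(\Big|\sum\nolimits_ta_t\xi_t\Big|\ge r\Big)
\le2\exp\Big(-\frac{c_0r^2}{\sigma^2\kappa}\Big).
\]
\end{lemma}

\begin{lemma}[{Divergence decomposition, cf.\ \cite[Lemma 15.1]{LS}}]
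\label{lem:kl}
With $\mathcal N(0,\sigma^2)$ noise, every adaptive learner and all
$f,g\colon\cube^n\to\R$ satisfy
\[
\KL(\prob_f\|\prob_g)
=\frac1{2\sigma^2}\sum_{t=1}^m\E_f\big(f(X_t)-g(X_t)\big)^2.
\]
\end{lemma}

\begin{proof}
Apply the chain rule along the transcript. Given the past, the laws of $X_t$ and
of $\widehat f$ do not depend on the target. Given the past and $X_t$, the two
laws of $Y_t$ are Gaussians with variance $\sigma^2$ and means $f(X_t)$ and
$g(X_t)$. Their divergence is $(f(X_t)-g(X_t))^2/(2\sigma^2)$.
\end{proof}

\begin{lemma}[Testing inequality]\label{lem:test}
If $P(E)\ge2/3$ and $Q(E)\le1/3$, then
$\KL(P\|Q)\ge\frac1{30}\log\frac1{Q(E)}$.
\end{lemma}

\begin{proof}
By data processing, and since binary entropy is at most $\log2$,
\[
\KL(P\|Q)\ge P(E)\log\frac{P(E)}{Q(E)}+P(E^c)\log\frac{P(E^c)}{Q(E^c)}
\ge\frac23\log\frac1{Q(E)}-\log2.
\]
Finally, $2^{30}<3^{19}$ gives
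$\log2\le\frac{19}{30}\log3\le\frac{19}{30}\log\frac1{Q(E)}$.
\end{proof}

\end{document}
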